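# Global Stability of PI-Controlled HVDC Transmission Systems: A Proof from Two Identities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zonetti, Ortega and Benchaib showed that a decentralized PI controller, with arbitrary positive gains, globally asymptotically stabilizes the averaged model of a lossy multi-terminal HVDC system at any assignable equilibrium with nonzero DC voltages. This note makes three contributions. First, it gives a short, self-contained proof of that theorem, with two sign misprints corrected. Two identities show that the error energy is nonincreasing and integrable, so that it tends to zero. No invariance principle, Barbalat-type lemma or small parameter is used, and the convergence of the integrators is included. Second, the same identities give a global strict Lyapunov function and an exponential rate, which necessarily depends on the initial condition. Third, the proof also covers the outer-loop controller of the same authors, under their gain condition.

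**Keywords:** multi-terminal HVDC systems; port-Hamiltonian systems; PI passivity-based control; global asymptotic stability; strict Lyapunov functions.

## 1. Introduction

A high-voltage direct-current (HVDC) transmission system consists of power converters joined by DC lines. Its averaged model is nonlinear, because the duty cycles multiply the currents and voltages. Nevertheless, the main result of Zonetti, Ortega and Benchaib [10, Proposition 4.2] is that a linear PI passivity-based controller (PI-PBC), using only local measurements, makes the desired operating point globally asymptotically stable (GAS). The result builds on [3, 4, 8].

The energy of the error is easily seen to be nonincreasing. The difficulty is that its derivative does not contain the integrator state, so a further argument is needed for convergence. In [10] this argument is LaSalle's invariance principle. Later works use a Barbalat-type lemma, applied to the plant state only [2], or a small cross term constrained by two matrix inequalities [1, 11]. The aim of this note is to replace these tools with one observation: a fixed linear combination of the plant and integrator errors is the output of a stable first-order filter whose input is square integrable.

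The contributions are as follows. They concern the averaged model with unconstrained duty cycles, positive losses and nonzero equilibrium DC voltages, which is the setting of [10].

**(C1)** The main theorem of [10] is proved for the whole closed-loop state. Beyond calculus and linear algebra, the proof uses only the local existence of solutions of differential equations and the continuation of bounded ones.

**(C2)** A quartic strict Lyapunov function, valid on the whole state space, is obtained. Convergence is shown to be exponential on every bounded set of initial conditions, but not uniformly over all of them.

**(C3)** The stability of the outer-loop controller [10, Proposition 6.4], under the gain condition given there, follows by changing one matrix in the proof.

Sections 2 and 3 recall the model and its equilibria. Section 4 contains the proof (C1) and compares it with earlier ones. Sections 5 and 6, which the main proof does not need, treat (C2) and (C3). Section 7 concludes.

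**Notation.** The Euclidean norm is $|\cdot|$ and the induced matrix norm is $\|\cdot\|$. A signal $f$ is in $\mathcal L_2$ if $\int_0^\infty|f|^2dt<\infty$. The symbols $\mathrm{col}(a_i)$ and $\mathrm{diag}\{a_i\}$ stand for the column vector and the diagonal matrix with entries $a_i$. Matrix inequalities refer to symmetric matrices.

## 2. Energy-based Model

### 2.1. The interconnected system

The network of [10] has $n$ converters and $\ell$ lines. The state $x\in\mathbb R^{3n+\ell}$ collects the inductor fluxes and capacitor charges, and the stored energy is $\mathcal H(x)=\frac12x^\top Qx$. The dynamics are

$$
\dot x=[\mathcal J(u)-\mathcal R]Qx+EV, \tag{2.1}
$$

where:

- $Qx=\mathrm{col}(i_d,i_q,v_C,i_L)$ lists the direct and quadrature currents, the DC voltages and the line currents;
- $u=\mathrm{col}(u_d,u_q)\in\mathbb R^{2n}$ lists the duty cycles;
- $\mathcal R$ is the diagonal matrix of resistances and conductances;
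- $EV$ is the constant contribution of the AC sources.

With $U_d=\mathrm{diag}\{u_{d,i}\}$, $U_q=\mathrm{diag}\{u_{q,i}\}$, the diagonal matrix $\Omega$ of AC reactances and the incidence matrix $M$ of the lines,

$$
\mathcal J(u)=\begin{bmatrix}0&\Omega&-U_d&0\\-\Omega&0&-U_q&0\\U_d&U_q&0&-M\\0&0&M^\top&0\end{bmatrix}. \tag{2.2}
$$

### 2.2. Assumptions

Only two properties of this model are used in the propositions below.

**(A1)** The constant matrices $Q$ and $\mathcal R$ are positive definite.

**(A2)** The matrix $\mathcal J(u)$ is skew-symmetric and affine in $u$.

In particular, the network topology and the sign conventions in (2.2) play no role.

## 3. Assignable Equilibria

A point $x^\star$ is *assignable* if $[\mathcal J(u^\star)-\mathcal R]Qx^\star+EV=0$ for some constant $u^\star$. As in [10, Remark 3.4 and Proposition 4.1], the following is assumed.

**(A3)** The point $x^\star$ is assignable, and its equilibrium control $u^\star$ is unique.

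Define the constant matrix $B$, written $g(x^\star)$ in [10], by

$$
Bw:=[\mathcal J(w)-\mathcal J(0)]Qx^\star,\qquad w\in\mathbb R^{2n}.
$$

Skew-symmetry gives $(Qx^\star)^\top Bw=0$ for every $w$, that is,

$$
B^\top Qx^\star=0. \tag{3.1}
$$

The right-hand side of (2.1) is affine in $x$ and equals $B(u-u^\star)$ at $x=x^\star$. Hence (2.1) is the same as

$$
\dot x=[\mathcal J(u)-\mathcal R]Q(x-x^\star)+B(u-u^\star). \tag{3.2}
$$

In particular, uniqueness of $u^\star$ means exactly that *$B$ is injective*.

**Remark 3.1.** For (2.2), the matrix $B$ maps the two inputs of station $i$ to the three coordinates of that station through the block

$$
\begin{bmatrix}-v_{C,i}^\star&0\\0&-v_{C,i}^\star\\ i_{d,i}^\star&i_{q,i}^\star\end{bmatrix},
$$

and its other entries are zero. An assignable point therefore satisfies (A3) if and only if all its DC voltages are nonzero, as they are required to be in [10, Remark 2.4].

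## 4. Main Result: Global Stability of the Inner Loop

### 4.1. PI passivity-based control

**Proposition 4.1.** *Assume (A1)–(A3), and close the loop around (2.1) with*

$$
u=-K_Py-K_I\zeta,\qquad \dot\zeta=y,\qquad y=B^\top Qx, \tag{4.1}
$$

*where $K_P\ge0$ and $K_I>0$. Then $(x^\star,\zeta^\star)$, with $\zeta^\star:=-K_I^{-1}u^\star$, is a GAS equilibrium.*

*Proof.* Put $\tilde x:=x-x^\star$, $\tilde\zeta:=\zeta-\zeta^\star$, $e:=Q\tilde x$ and $D:=\mathcal R+BK_PB^\top>0$. By (3.1) and (3.2), the closed loop is

$$
\dot{\tilde x}=[\mathcal J(u)-D]e-BK_I\tilde\zeta,\qquad \dot{\tilde\zeta}=B^\top e. \tag{4.2}
$$

Define

$$
W:=\tfrac12\tilde x^\top Q\tilde x+\tfrac12\tilde\zeta^\top K_I\tilde\zeta,\qquad s:=\tilde x+BK_I\tilde\zeta .
$$

Substituting (4.2) and using $e^\top\mathcal J(u)e=0$ gives the two identities

$$
\dot W=-e^\top De, \tag{4.3}
$$

$$
\dot s+s=F(u)e,\qquad F(u):=\mathcal J(u)-D+BK_IB^\top+Q^{-1}. \tag{4.4}
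$$

By (4.3), the positive definite quadratic form $W$ is nonincreasing. So the equilibrium is stable, every solution is bounded and exists for all $t\ge0$, and $u$ is bounded. Integrating (4.3) gives $e\in\mathcal L_2$, and hence $\tilde x\in\mathcal L_2$ and $F(u)e\in\mathcal L_2$.

Squaring (4.4) and dropping the term $|\dot s|^2$ gives

$$
|s|^2+\frac{d}{dt}|s|^2\le|F(u)e|^2, \tag{4.5}
$$

so that $\int_0^\infty|s|^2dt\le|s(0)|^2+\int_0^\infty|F(u)e|^2dt<\infty$. Since $BK_I\tilde\zeta=s-\tilde x$ and $BK_I$ is injective, $\tilde\zeta\in\mathcal L_2$ as well. Thus $W$ is integrable. Being nonnegative and nonincreasing, it tends to zero. ∎

**Remark 4.2.** For (2.2), the components of $y$ at station $i$ are $i_{d,i}^\star v_{C,i}-v_{C,i}^\star i_{d,i}$ and $i_{q,i}^\star v_{C,i}-v_{C,i}^\star i_{q,i}$. Positive diagonal gains therefore give a decentralized controller, and Proposition 4.1 becomes [10, Proposition 4.2], with two signs corrected.

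- The integrator equilibrium is printed there as $K_I^{-1}u^\star$. However, $y=0$ in (4.1) forces $u^\star=-K_I\zeta^\star$.
- The componentwise definition of $y$ there is the negative of the expression $g^\top(x^\star)Qx$ used in the proofs. The latter is the correct one. With the opposite sign, the closed-loop Jacobian at the equilibrium has trace $\mathrm{tr}[(BK_PB^\top-\mathcal R)Q]$, which is positive for large $K_P$.

**Remark 4.3.** Uniqueness in (A3) is necessary for GAS, because otherwise the closed loop has a line of equilibria. The proof still gives $x\to x^\star$ in that case. Indeed, $\mathrm{im}\,B^\top$ and $\ker(BK_I)$ are orthogonal complements for the inner product defined by $K_I$, so $u^\star$ can be chosen with $\tilde\zeta(0)\in\mathrm{im}\,B^\top$. By (4.2), $\tilde\zeta$ stays in this subspace, on which $BK_I$ is injective.

### 4.2. Relation with other proofs in the literature

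The first half of the argument is known. The use of the error energy goes back to Sanders and Verghese [8], the function $W$ and identity (4.3) appear in [3, 10], and the form (3.2) of the error equation is used in [1, 2]. The simplification lies in passing from (4.3) to convergence, for which three routes have been used.

- *Invariance.* In [10], a separate passivity proposition leads to (4.3), and LaSalle's principle is then invoked. That principle rests on the compactness and invariance of limit sets, and hence on continuous dependence on initial data. The conclusion is written out for $\tilde x$ only. For $\tilde\zeta$, the largest invariant set in $\{\tilde x=0\}$ must also be identified.
- *Barbalat-type lemma.* In [2], which treats the more general tracking problem, square integrability is combined with a bound on derivatives. This gives convergence of the plant state, but not of the integrator state.
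- *Cross term.* In [11, Proposition 7], and similarly in [1], boundedness is proved first. A term proportional to $\varepsilon\,e^\top BK_I\tilde\zeta$ is then added to $W$. Two Schur-complement conditions on $\varepsilon$ are derived, one for the new function and one for its derivative.

Here, these steps are replaced by squaring the linear identity (4.4), and no constant has to be chosen.

The general ideas behind this step are classical. Identity (4.4) is the equation underlying a reduced-order Luenberger observer [5] for $BK_I\tilde\zeta$. The deduction of convergence from stability and integrability, also by output injection, is developed in [9]. No result of these works is needed above.

## 5. Performance Limitations of the Inner Loop

The two identities also give quantitative information, which the invariance principle does not. Throughout this section the hypotheses and notation of Proposition 4.1 are in force, and $W_0$ is the initial value of $W$.

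### 5.1. A strict Lyapunov function

The following construction adds an observer term and a power of $W$ to a weak Lyapunov function, in the spirit of [6, 7].

**Proposition 5.1.** *There is $k>0$ such that $\Phi:=|s|^2+k(W+W^2)$ satisfies*

$$
\dot\Phi\le-|s|^2-|e|^2
$$

*on the whole state space. Moreover, there are $\mu,\lambda>0$, independent of the initial condition, such that*

$$
W(t)\le\mu W_0\exp\Big(-\frac{\lambda t}{1+W_0}\Big),\qquad t\ge0. \tag{5.1}
$$

*Proof.* In closed loop, $F(u)$ is affine in $(\tilde x,\tilde\zeta)$. Hence $1+\|F(u)\|^2\le c(1+2W)$ for some constant $c$. With $k:=c/\lambda_{\min}(D)$, relations (4.3) and (4.5) give

$$
\dot\Phi\le-|s|^2+\|F(u)\|^2|e|^2-c(1+2W)|e|^2\le-|s|^2-|e|^2 .
$$

Since $BK_I$ is injective, $|s|^2+|e|^2$ is a positive definite quadratic form in $(\tilde x,\tilde\zeta)$. So there are constants $a,b>0$ with

$$
\dot\Phi\le-aW,\qquad kW(1+W)\le\Phi\le bW(1+W).
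$$

Let $\lambda:=a/(2b)$. From $W\le W_0$ it follows that $\dot\Phi\le-2\lambda\Phi/(1+W_0)$. For $W_0>0$, using $W\le W_0$ once more,

$$
\Big(\frac W{W_0}\Big)^2\le\frac{W(1+W)}{W_0(1+W_0)}\le\frac bk\exp\Big(-\frac{2\lambda t}{1+W_0}\Big).
$$

This is (5.1) with $\mu=\sqrt{b/k}$. The case $W_0=0$ is trivial. ∎

### 5.2. Dependence of the rate on the initial condition

**Proposition 5.2.** *There is $\beta>0$ such that every solution with $x(0)=x^\star$, whatever $\zeta(0)$, satisfies $W(t)\ge W_0-\beta t$. Consequently, no estimate $W(t)\le\mu'W_0\exp(-\lambda't)$ with fixed $\mu',\lambda'>0$ holds for all initial conditions.*

*Proof.* For any control, the physical energy satisfies

$$
\dot{\mathcal H}=-x^\top Q\mathcal RQx+x^\top QEV .
$$

By (A1), the right-hand side is negative whenever $\mathcal H$ exceeds some constant $h$. The solutions under consideration thus stay in the fixed bounded set $\{x:\mathcal H(x)\le\max(h,\mathcal H(x^\star))\}$. Let $\beta>0$ bound $e^\top De$ on this set. The first claim follows from (4.3).

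A uniform exponential estimate would give a time $T$ with $W(T)\le W_0/2$ for all solutions. This fails when $x(0)=x^\star$ and $\zeta(0)$ is so large that $W_0>2\beta T$. ∎

**Remark 5.3.** By Propositions 5.1 and 5.2, the worst-case time needed to halve $W$ is of exact order $W_0$ as $W_0\to\infty$. Global exponential stability of the PI-PBC is stated in [11, Proposition 7]. The parameter $\varepsilon$ in that proof depends on a bound for $u$ along the solution. The statement should therefore be read with constants that depend on the initial condition, and Proposition 5.2 shows that this dependence cannot be removed.

## 6. Adding an Outer Loop

To accelerate the transients, a droop-like linear feedback is added to the PI-PBC in [10]. The corresponding stability result [10, Proposition 6.4] needs no new argument.

**Proposition 6.1.** *Assume (A1)–(A3), and replace the control in (4.1) by*

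$$
u=-K_Py-K_I\zeta-K_LQ\tilde x,
$$

*where $K_P\ge0$, $K_I>0$ and*

$$
\mathcal R+BK_PB^\top+\tfrac12\big(BK_L+K_L^\top B^\top\big)>0. \tag{6.1}
$$

*Then $(x^\star,-K_I^{-1}u^\star)$ is a GAS equilibrium.*

*Proof.* The closed loop is (4.2) with $D:=\mathcal R+BK_PB^\top+BK_L$. The only property of this constant matrix used in the proof of Proposition 4.1 is that $e^\top De>0$ for $e\ne0$, which is (6.1). ∎

## 7. Conclusions and Future Perspectives

For a lossy HVDC system at an assignable equilibrium with nonzero DC voltages, global asymptotic stability under the PI-PBC follows from two identities. The energy balance makes the error energy nonincreasing, and a first-order filter identity makes it integrable. The same identities give a strict Lyapunov function, a convergence rate and the outer-loop result.

As in [10], the duty cycles are unconstrained and the reference is exactly assignable. Saturation and inexact references are studied in [11]. It would be of interest to know whether the filter identity shortens those analyses too.
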